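# Robust Inference with Heavy-tailed Errors for Every High-dimensional Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference on a regression coefficient under Cauchy-type errors has so far required regularity conditions on the nuisance covariates. We show that none is needed. Let the nuisance design be any matrix that leaves $N$ residual degrees of freedom, and let the tested covariate have a Gaussian residual. We construct a tuning-free test of exact level that, for every error distribution $F$, detects coefficients of order $\sigma_F/\sqrt N$. Here $\sigma_F$ is a trimmed standard deviation, which is finite without moment conditions. For tail index $\nu<2$ this gives the rate $\{\kappa\log(e\kappa)\}^{1/\nu-1/2}/\sqrt N$, where $\kappa=n/N$. We prove that this rate is minimax over designs, including the logarithm. With Cauchy errors, consistent inference is therefore possible for all designs if and only if $N/\sqrt{n\log n}\to\infty$. When $N$ is proportional to $n$, we obtain exact confidence intervals of root-$n$ length in polynomial time, for every design and every error density with polynomially decaying tails. The procedure combines a jittered partial Gini covariance with multiscale screening of outliers.

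## 1 Introduction

Heavy-tailed responses often come with irregular designs. A regression of claim sizes or firm revenues may contain many fixed effects, rare categories, interactions and nearly duplicated rows. The two difficulties reinforce each other. A large error at a point of high leverage is absorbed by the fit and reappears in other residuals, and several large errors can mask one another.

Zhang, Yang, Wu and Wang (2024) proposed the partial Gini covariance for testing a coefficient in high-dimensional regression. Their test correlates the residual of the tested covariate with the ranks of the residuals of the response. It needs no moments of the error and no density estimate, and it has power at distance $n^{-1/2}$. Their theory assumes sub-Gaussian covariates, a restricted eigenvalue condition, a smooth error distribution and sparsity below $\sqrt n$. In this paper we ask what heavy tails cost when nothing is assumed about the nuisance design.

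Consider the model
$$Y=\beta X+Z\beta_Z+\varepsilon,\qquad X=Z\gamma+V, \tag{1}$$
where $Y,X\in\mathbb R^n$ and $Z$ is an arbitrary $n\times p$ matrix whose column span contains the constant vector. The vector $V$ is standard normal, and $\beta_Z$ and $\gamma$ are unknown. With $\theta=\beta_Z+\beta\gamma$, the model reads $Y=\beta V+Z\theta+\varepsilon$. Put
$$N=n-\operatorname{rank}(Z),\qquad \kappa=n/N .$$
We obtain three main results.

1. **Every design and every error law.** A tuning-free test of exact level detects $|\beta|\ge C\sigma_F/\sqrt N$ (Theorem 2). Here $\sigma_F$ is the standard deviation of the error after a fraction of order $1/\{\kappa\log(e\kappa)\}$ of its mass has been moved. The rate is $n^{-1/2}$ whenever $p\le(1-c)n$.

2. **Polynomial time.** That test uses an exhaustive search. When $p\le(1-c)n$, a polynomial-time procedure attains the same rate for every design, provided that the error density decays like $|x|^{-1-\nu}$ or faster for some $\nu>0$ (Theorem 4). This includes the Cauchy law and much heavier tails.

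3. **Optimality.** For each symmetric stable law there is a design on which no test improves on the rate of Theorem 2, even if the law is known (Theorem 6).

We also allow $p\gg n$ under sparsity, again with no condition on $Z$ (Theorem 5).

Earlier work restricts either the design or the errors. Rank methods (Zhang et al., 2024; Cai et al., 2024; Tu et al., 2026) use regular random designs. The theory of M-estimation with $p$ proportional to $n$ uses random designs, or fixed designs that behave like them (El Karoui et al., 2013; Donoho and Montanari, 2016; Lei et al., 2018). d'Orsi et al. (2021) dispense with moments when the column span contains no nearly sparse vector, and Chen and d'Orsi (2022) show that the full coefficient vector cannot in general be estimated without such a condition. Least squares tolerates general designs but needs moments (Cattaneo et al., 2018).

Permutation tests are valid for fixed designs (Lei and Bickel, 2021; Guan, 2024; Li et al., 2026). The closest power result that we know is due to Wen, Wang and Wang (2025). Their test applies when $p<n/2$ and, for errors with $1+t$ moments and $t\le1$, detects signals above the order $n^{-t/(1+t)}$. This is slower than $n^{-1/2}$ when $t<1$, and it does not cover Cauchy errors.

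Our approach never estimates $\theta$. We add Gaussian noise to $Y$ and try to recover the Gaussian part of the resulting error. Any vector that is correlated with this part yields a short confidence interval.

Section 2 develops this reduction and the Gini scores that we use. Section 3 presents the procedures. Section 4 gives the lower bound and compares methods. All proofs are in the Supplementary Material. Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise.

## 2 Jittered Partial Gini Covariance

### 2.1 Jittering and an Exact Pivot

We use the following conditions.

**(C1)** $Z$ is deterministic, and $V\sim\mathcal N(0,I_n)$ is independent of $\varepsilon$.

**(C2)** The errors are independent with common distribution $F$.

Random designs are covered by conditioning on $Z$. Condition (C2) is needed only for power.

Let $\mathcal R$ be the orthogonal complement of the column span of $Z$, and let $P$ be the projection onto $\mathcal R$. Fix a *jitter level* $\tau>0$, draw an independent $g\sim\mathcal N(0,I_n)$, and put
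$$\tilde Y=Y+\tau g=Z\theta+\varepsilon+w,\qquad w=\beta V+\tau g,\qquad \omega^2=\tau^2+\beta^2 .$$
A *score* is a nonzero vector $u\in\mathcal R$ computed from $\tilde Y$, $Z$ and possibly further independent random numbers. It may not use $X$ or $g$ separately. If a rule below returns zero, we replace its output by a fixed nonzero vector of $\mathcal R$. Define
$$T=\frac{\langle X,u\rangle}{\|u\|},\qquad S=\frac{\langle g,u\rangle}{\|u\|},\qquad \mathcal I=\Big\{b:\ |\tau T-bS|\le z\sqrt{\tau^2+b^2}\Big\},$$
where $z$ is the upper $\alpha/2$ normal quantile. The corresponding test rejects $H_0:\beta=0$ when $|T|>z$. We say that the score succeeds on the event
$$\mathcal G=\{\Omega\ge\sqrt N/3\},\qquad \Omega=\frac{\langle w,u\rangle}{\omega\|u\|}.$$

**Theorem 1.** *Suppose that (C1) holds, and let $u$ be any score.*

*(i) The variable $\xi=(\tau T-\beta S)/\omega$ is standard normal. Hence $\mathbb P(\beta\in\mathcal I)=1-\alpha$.*

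*(ii) Let $|\beta|\le\tau$, $x>0$ and $N\ge144(z+x)^2$. On $\mathcal G\cap\{|\xi|\le x\}$, every $b\in\mathcal I$ satisfies*
$$|b-\beta|\le12(z+x)\,\tau/\sqrt N .$$

The statistic $S$ measures how the score responds to a signal of known size, so no density estimate is needed. The independence behind (i) is the one used in Gaussian data fission (Leiner et al., 2025), and $\mathcal I$ has the form of Anderson and Rubin (1949). That a model for $X$ alone can guarantee the level is well known; see Shah and Bühlmann (2023).

*Remark 1.* If the variance $\varsigma^2$ of $V_i$ is unknown, then $P(\tau X-\beta\varsigma^2g)$ is spherical Gaussian in $\mathcal R$ and independent of $u$. A Student statistic then gives an exact test of $H_0$ and an exact confidence set for $\beta\varsigma^2$. Section S.1 shows that root-$n$ local power also persists for bounded non-Gaussian $V_i$, such as standardized treatment indicators.

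### 2.2 Gini Scores for an Arbitrary Design

For a subspace $H\subset\mathcal R$ with projection $P_H$, let $c_i=c_i(H)=\|P_He_i\|$, where $e_i$ is the $i$th coordinate vector. When $H=\mathcal R$, the number $c_i^2$ is one minus the leverage of observation $i$. We use a weighted Gini mean difference of the type introduced by Sievers (1983):
$$D_H(r)=\frac{2}{\sum_lc_l}\sum_{i<j}c_ic_j|r_i-r_j|,\qquad K_H=\{u\in H:\ \langle u,r\rangle\le D_H(r)\text{ for all }r\}.$$
Set $K_H=\{0\}$ if $H=\{0\}$. Let $\Pi_{H,t}$ be the Euclidean projection onto $tK_H$. By duality, $\Pi_{H,t}(y)$ is the residual $y-\hat a-\hat r$ of the convex program
$$\min_{a\in H^\perp,\ r\in\mathbb R^n}\ \tfrac12\|y-a-r\|^2+tD_H(r). \tag{2}$$

This is Gini regression, smoothed as in the mean-shift form of Huber regression (She and Owen, 2011). The $i$th residual is proportional to $c_i\sum_jc_j\operatorname{sign}(\hat r_i-\hat r_j)$, with signs in $[-1,1]$ at ties. It is thus a weighted centered rank. For this score we call $T$ the *jittered partial Gini covariance*.

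The following lemma takes the place of a restricted eigenvalue condition. It holds for every subspace.

**Lemma 1.** *Fix $H\subset\mathcal R$, vectors $x,a\in\mathbb R^n$, and numbers $\lambda>0$, $L\ge2$ and $t\ge L\lambda$. For $g\sim\mathcal N(0,I_n)$,*
$$\mathbb E\big\|\Pi_{H,t}(x+a+\lambda g)-\lambda P_Hg\big\|^2\le12\Big\{t\sum_ic_i|x_i|+\|P_Ha\|^2+n\lambda^2e^{-L^2/2}\Big\}.$$

## 3 Inference Procedures for Arbitrary Designs

### 3.1 Arbitrary Error Distributions

Let $c_0=10^{-4}$, and let $s$ be the largest integer in $[0,n]$ with $s\log(en/s)\le c_0N$. This is the order of the number of gross errors that $N$ linear checks can correct stably (Candès and Tao, 2005). Define
$$\sigma_F=\inf\{\operatorname{sd}(F^\circ):\ d_{\rm TV}(F,F^\circ)\le s/(2n)\}.$$
This number is finite for every $F$ once $s\ge1$. It stays bounded as $n$ grows if $\kappa$ does.

The *trimmed score* is $u=P(\tilde Y-\hat r)$, where $\hat r$ minimizes $\|P(\tilde Y-r)\|$ over vectors with at most $s$ nonzero entries. It is the residual of least trimmed squares (Rousseeuw, 1984). To choose the jitter level from the data, put
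$$\hat\sigma=N^{-1/2}\min_{\|r\|_0\le s}\|P(Y-r)\|.$$
Let $\hat\tau$ be the smallest integer power of two that is at least $100\hat\sigma$, with $\hat\tau=1$ if $\hat\sigma=0$.

**Theorem 2.** *Suppose that (C1) and (C2) hold, and use the trimmed score. The following statements hold for every $Z$ and every $F$.*

*(i) For a fixed $\tau\ge|\beta|$, we have $\mathbb P(\mathcal G^c)\le C(\sigma_F^2/\tau^2+e^{-cs})$.*

*(ii) The test with jitter level $\hat\tau$ has exact level $\alpha$. For each $\delta>0$ there is $C=C(\alpha,\delta)$ such that, if $N\ge C\log(en)$, its power is at least $1-\delta$ whenever*
$$|\beta|>C\sigma_F/\sqrt N .$$

The standard error $\sigma/\sqrt{n-p}$ of the $t$-test thus keeps its form, with a trimmed standard deviation in place of $\sigma$.

### 3.2 Procedures That Run in Polynomial Time

When the error has a first moment, one Gini fit is enough.

**Theorem 3.** *Suppose that (C1) and (C2) hold. Let $|\beta|\le\tau$, $L\ge2$ and $u=\Pi_{\mathcal R,\,2L\tau}(\tilde Y)$. For every $Z$ and every $q\ge0$,*
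$$\mathbb P(\mathcal G^c)\le C\Big[\frac{\mathbb E\{\varepsilon_1^2\,1(|\varepsilon_1|\le q)\}}{\tau^2}+\frac{L\sqrt\kappa\ \mathbb E\{|\varepsilon_1|\,1(|\varepsilon_1|>q)\}}{\tau}+\kappa e^{-L^2/2}\Big]+e^{-cN}.$$

Without a first moment this bound is infinite. We then screen the observations before fitting, under the following condition.

**(C3)** For some $\nu\in(0,1]$ and $A\ge1$, the restriction of $F$ to $\{|x|\ge A\}$ has a density bounded by $A|x|^{-1-\nu}$.

All stable, Student, Pareto and log-normal laws satisfy (C3). Symmetry is not required.

For a subspace $H$, put $\rho_i(H)=c_i\log(e^2/c_i^2)$, with $\rho_i=0$ if $c_i=0$. Such coordinates are omitted from the sum in Step 1 below. Given $\tau\ge e$, define
$$\lambda_0=\tau,\qquad\lambda_j=\lambda_{j-1}^{1+\nu/8},\qquad L_j=2\sqrt{\log\lambda_j},$$
and let $J\ge1$ be the first index with $\lambda_J\ge n^{4/\nu}$. Let $g_j$ and $g_j'$ be further independent standard normal vectors. Start with $H'_{J+1}=\mathcal R$ and $m_{J+1}=0$. For $j=J,\dots,1$, carry out three steps.

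**Step 1 (prune).** Start from $H=H'_{j+1}$. While the maximum of $\sum_ih_i^2/\rho_i(H)^2$ over unit vectors $h\in H$ exceeds $2\kappa$, replace $H$ by $H\cap h^\perp$ for a maximizer $h$. Call the result $H_j$.

**Step 2 (delete).** Compute $r_j=P_{H_j}(\tilde Y+\lambda_jg_j-m_{j+1})$, and set
$$B_j=\{i:\ |r_{ji}|>L_j\lambda_j\rho_i(H_j)\},\qquad H_j'=\{h\in H_j:\ h_i=0\text{ for all }i\in B_j\}.$$

**Step 3 (recenter).** Compute $y_j=P_{H_j'}(\tilde Y+\lambda_jg_j')$ and $m_j=y_j-\Pi_{H_j',\,L_j\lambda_j}(y_j)$.

The *screened Gini score* is $u=\Pi_{H_1',\,2L_0\tau}(\tilde Y)$. For fixed $\nu$, it requires $O(\log\log n)$ convex programs of the form (2) and $O(n)$ eigenvector computations.

**Theorem 4.** *Suppose that (C1)–(C3) hold and $|\beta|\le\tau$. There is $C=C(\nu,A)$ such that, for every $Z$, the screened Gini score satisfies*
$$\mathbb P(\mathcal G^c)\le C\kappa^2\tau^{-\nu/8}+e^{-cN}.$$

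The difficulty is that each deletion changes the design, in a way that depends on the outliers not yet found. The added noise limits this dependence, an idea familiar from adaptive data analysis (Dwork et al., 2015). Before stage $j$, the procedure has seen each error only at a much coarser resolution than $\lambda_j$. A large error is therefore unlikely to be masked accurately enough to pass Step 2. The next lemma makes this precise.

**Lemma 2.** *Under the conditions of Theorem 4 there is $C=C(\nu,A)$ such that, for $\tau\ge C$, all $i$ and $1\le j\le J$,*
$$\mathbb E\{c_i(H_j')\,|\varepsilon_i|\}\le C\lambda_j^{1-3\nu/4}.$$

After screening, the weighted errors thus have a first moment, and Lemma 1 applies. Step 1 bounds the number of false deletions. It is a spectral cleaning step in the spirit of Dunagan and Vempala (2004). Chandrasekaran et al. (2025) also exploit a random signal to handle an arbitrary design, in sparse regression with a sample size polynomial in the sparsity. Here the number of outliers is proportional to $n$.

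Neither $\tau$ nor $\nu$ has to be known.

**Corollary 1.** *For integers $2\le a,b\le\log n$, compute $\mathcal I$ from the screened Gini score with $\tau=2^a$, $\nu=1/b$ and error probability $2^{-a-b}\alpha$. Under (C1), the intersection of these sets covers $\beta$ with probability at least $1-\alpha$. If (C2) and (C3) hold, $\beta$ and $F$ are fixed and $\kappa$ is bounded, its diameter is $O_P(n^{-1/2})$, uniformly over $Z$, $\theta$ and $\gamma$.*

### 3.3 More Covariates Than Observations

Suppose now that $p$ is arbitrary, $\|\theta\|_0\le s_Y$ and $\|\gamma\|_0\le s_X$. In this subsection $P$ is the centering projection and $N=n-1$. Let $u=P(\tilde Y-Z\hat b-\hat r)$, where $(\hat b,\hat r)$ minimizes
$$\|P(\tilde Y-Zb-r)\|^2+40\tau^2\|b\|_0\log(ep)\qquad\text{subject to }\|r\|_0\le s .$$
In $T$, replace $X$ by $X-Z\hat\gamma$, where $\hat\gamma$ is the least squares fit with at most $s_X$ nonzero entries. Report the whole line if $\|u\|<\tau\sqrt N/5$.

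**Theorem 5.** *Suppose that (C1) holds and $s_X\log(ep)=o(\sqrt n)$.*

*(i) The coverage is at least $1-\alpha-o(1)$, uniformly over $Z$, $\theta$, $\beta$ and the law of $\varepsilon$.*

*(ii) If also (C2) holds, $|\beta|\le\tau$ and $s_Y\log(ep)\le c_0N$, then for each fixed $x>0$ the set lies within $12(z+x+1)\tau/\sqrt N$ of $\beta$ with probability at least $1-e^{-x^2/2}-C\sigma_F^2/\tau^2-o(1)$.*

The condition on $s_X$ is that of Zhang et al. (2024). The sparsity $s_Y$ may be of order $n/\log p$, and there is no condition on $Z$ or $F$. The price is a Gaussian $V$ and a combinatorial fit.

## 4 Optimality and Comparison with Existing Methods

### 4.1 The Least Favorable Design

We return to $N=n-\operatorname{rank}(Z)$. For $0<\nu<2$, put
$$r_\nu(n,N)=\frac{\{\kappa\log(e\kappa)\}^{1/\nu-1/2}}{\sqrt N}.$$

**Theorem 6.** *Let $\log(en)\le N\le n-1$. Suppose that (C1) and (C2) hold, $\gamma=0$, and $F$ has characteristic function $\exp(-|t|^\nu)$. There is a design with entries in $\{0,\pm1\}$ and $N$ residual degrees of freedom on which every test of level $\alpha$ satisfies*
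$$\inf_\theta\ \mathbb P_{\beta,\theta}(\text{reject }H_0)\le\alpha+C_\nu|\beta|/r_\nu(n,N).$$

The design consists of replicated $2^d$ factorial experiments in which only main effects remain after adjustment. An outlier at an unknown run then perturbs $d$ residual contrasts with independent signs. This is the source of the logarithm.

**Corollary 2.** *Fix $0<\nu<2$ and $\alpha,\delta>0$ with $\alpha+\delta<1$, and let $N\ge C(\alpha,\delta)\log(en)$. Consider all designs with $N$ residual degrees of freedom and all $F$ with $\mathbb P(|\varepsilon_1|>x)\le x^{-\nu}$ for $x>0$. The minimax separation for testing $\beta=0$ with level $\alpha$ and power $1-\delta$ is of order $r_\nu(n,N)$. The test of Theorem 2(ii) attains it without knowing $\nu$. For $\nu>1$, the single Gini fit of Theorem 3 gives intervals of this order, with probability at least $1-\delta$, when $|\beta|\le\tau=C\sqrt N\,r_\nu(n,N)$.*

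In particular, the separation tends to zero exactly when $N\gg(n\log n)^{1-\nu/2}$.

*Table 1. Minimax separation over all designs, with $\ell=\kappa\log(e\kappa)$.*

| Tail index | Separation | Tends to zero if and only if |
|---|---|---|
| $\nu=3/2$ | $\ell^{1/6}/\sqrt N$ | $N\gg(n\log n)^{1/4}$ |
| $\nu=1$ (Cauchy) | $\ell^{1/2}/\sqrt N$ | $N\gg(n\log n)^{1/2}$ |
| $\nu=1/2$ | $\ell^{3/2}/\sqrt N$ | $N\gg(n\log n)^{3/4}$ |

### 4.2 Comparison with Other Methods

Take $\kappa$ bounded and stable errors of index $\nu<2$. If the leverages stay away from one, the least squares residual has norm of order $n^{1/\nu}$. The interval based on the partial Pearson covariance then has length of order $n^{1/\nu-1}$, which does not shrink for Cauchy errors.

For $\nu>1$, the guarantee of Wen et al. (2025) has essentially the same exponent. Their matching lower bound also lets the law of $V$ vary, so it does not conflict with our rate $n^{-1/2}$. Their test has the advantage that its level requires no model for $X$.

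For regular sparse designs, Zhang et al. (2024) give an explicit efficiency, whereas our results concern rates and our constants are far from optimal. Two questions remain open. We do not know whether (C3) can be dropped in polynomial time. For $\nu\le1$, we do not know whether the optimal dependence on $\kappa$ can be reached in polynomial time.

## Supplementary Material

We use the bounds of Laurent and Massart (2000) in the form
$$\mathbb P(\chi_d^2>2d+3x)\le e^{-x},\qquad\mathbb P(\chi_d^2\le d/2)\le e^{-d/16}. \tag{S1}$$
The second bound also holds for noncentral chi-square variables. The event $\mathcal G$ occurs whenever $u$ lies in a subspace $H$ with
$$\|P_Hw\|\ge0.4\,\omega\sqrt N,\qquad\|u-P_Hw\|\le0.2\,\omega\sqrt N. \tag{S2}$$
Indeed, the angle between $u$ and $P_Hw$ is then at most $\pi/6$, and $0.4\cos(\pi/6)>1/3$. For $H=\mathcal R$, the first inequality in (S2) fails with probability at most $e^{-N/16}$.

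### S.1 Proofs of Theorem 1 and Remark 1

The vector $w'=\tau V-\beta g$ has law $\mathcal N(0,\omega^2I_n)$ and is independent of $(w,\varepsilon)$, hence of $u$. Since $u\in\mathcal R$, we have $\langle X,u\rangle=\langle V,u\rangle$. So $\xi=\langle w',u\rangle/(\omega\|u\|)$ is standard normal, which proves (i).

From $V=(\beta w+\tau w')/\omega^2$ and $g=(\tau w-\beta w')/\omega^2$ we obtain
$$\omega(\tau T-bS)=\tau(\beta-b)\Omega+(\tau^2+b\beta)\xi .$$
Also $|\tau^2+b\beta|\le\omega\sqrt{\tau^2+b^2}$ and $\omega\le\sqrt2\tau$. Put $\eta=3(z+x)/\sqrt N\le1/4$. On the stated event, each $b\in\mathcal I$ satisfies
$$|b-\beta|\le\sqrt2\,\eta\sqrt{\tau^2+b^2}\le\sqrt2\,\eta\,(\sqrt2\tau+|b-\beta|).$$
Thus $|b-\beta|\le4\eta\tau$, which proves (ii). ∎

For Remark 1, let the $V_i$ be independent and identically distributed, with mean zero, variance one and $|V_i|\le B$. Under $H_0$ the statistic $T$ has mean zero and variance one, so the threshold $\alpha^{-1/2}$ gives a valid test.

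Let $\beta=b\tau/\sqrt n$ with $b$ fixed, and define $\Omega$ with $\tau$ in place of $\omega$. The chi-square divergence of the law of $w_i$ from $\mathcal N(0,\tau^2)$ is $\mathbb E\exp(b^2V_1V_2/n)-1=O(n^{-2})$. Hence the bounds on $\mathbb P(\mathcal G^c)$ at $\beta=0$ remain valid up to $o(1)$.

Given $w$, the $V_i$ are independent with exponentially tilted laws. By Taylor's theorem their means are $a_i+O(a_i^2+b^2/n)$, where $a_i=\beta w_i/\tau^2$. Therefore $\mathbb E(T-b\Omega/\sqrt n)^2\le B^2+o(1)$. On $\mathcal G$ the shift $b\Omega/\sqrt n$ has size at least $|b|/(3\sqrt\kappa)$. ∎

### S.2 Proofs of Lemma 1 and Theorem 3

We first show that
$$\{u\in H:|u_i|\le c_i\text{ for all }i\}\subset K_H\subset\{u\in H:|u_i|\le2c_i\text{ for all }i\}. \tag{S3}$$
The second inclusion follows from $D_H(\pm e_i)\le2c_i$. For the first, each $u\in H$ has $\sum_iu_i=0$, so that
$$\Big(\sum_lc_l\Big)\langle u,r\rangle=\sum_{i<j}(c_ju_i-c_iu_j)(r_i-r_j).$$
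If $|u_i|\le c_i$ for all $i$, then $|c_ju_i-c_iu_j|\le2c_ic_j$, and the inclusion follows.

Write $\Pi=\Pi_{H,t}$. A projection onto a convex set satisfies $\|\Pi y-\Pi y'\|^2\le\langle\Pi y-\Pi y',y-y'\rangle$. With (S3), this gives
$$\|\Pi(x+a+\lambda g)-\Pi(a+\lambda g)\|^2\le4t\sum_ic_i|x_i|,\qquad\|\Pi(a+\lambda g)-\Pi(\lambda g)\|\le\|P_Ha\|.$$
Since $t\ge L\lambda$, we also have $\|\Pi(\lambda g)-\lambda P_Hg\|\le\lambda\operatorname{dist}(P_Hg,LK_H)$.

To bound this distance we borrow an argument from discrepancy theory (see Rothvoss, 2017). Šidák's (1967) inequality states that $\mathbb P(|G_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le a_i)$ for every centered Gaussian vector $G$. With (S3), it yields
$$\mathbb P(P_Hg\in LK_H)\ge(1-e^{-L^2/2})^n\ge\exp(-2ne^{-L^2/2}).$$
Talagrand's (1996) inequality states that $W_2^2(Q,Q_0)\le2\,\mathrm{KL}(Q\|Q_0)$ when $Q_0$ is standard Gaussian. Apply it in $H$, with $Q$ equal to $Q_0$ conditioned on $LK_H$. It gives $\mathbb E\operatorname{dist}^2(P_Hg,LK_H)\le4ne^{-L^2/2}$. Combining the three bounds proves Lemma 1. ∎

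For Theorem 3, condition on $\varepsilon$ and apply Lemma 1 with $H=\mathcal R$, $\lambda=\omega$, $a_i=\varepsilon_i1(|\varepsilon_i|\le q)$ and $x=\varepsilon-a$. We have $\sum_ic_i\le\sqrt{nN}$. Since $P$ annihilates constants, $\mathbb E\|Pa\|^2\le N\,\mathbb Ea_1^2$. Markov's inequality and (S2) complete the proof. ∎

### S.3 Proof of Theorem 2

**Part (i).** Take $F^\circ$ as in the definition of $\sigma_F$. Couple the errors with independent variables $\varepsilon_i^\circ\sim F^\circ$ so that $\mathbb P(\varepsilon_i\ne\varepsilon_i^\circ)\le s/(2n)$. By the inequalities of Chernoff and Markov,
$$\|\varepsilon-\varepsilon^\circ\|_0\le s,\qquad\|P\varepsilon^\circ\|^2\le c_0\tau^2N, \tag{S4}$$
except with probability $e^{-s/6}+\operatorname{var}(F^\circ)/(c_0\tau^2)$.

For $B\subset\{1,\dots,n\}$, let $M_B$ be the span of $\{Pe_i:i\in B\}$. There are at most $e^{c_0N}$ sets of size at most $s$, and $s\le c_0N$. Apply (S1) with $x=3c_0N$. With probability at least $1-e^{-c_0N}$,
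$$\|P_{M_{B\cup B'}}w\|^2\le13c_0\,\omega^2N\qquad\text{whenever }|B|,|B'|\le s. \tag{S5}$$

Assume (S4) and (S5), and put $\Delta=P\hat r-P(\varepsilon-\varepsilon^\circ)$. This vector lies in one of the subspaces in (S5). Optimality of $\hat r$ gives $\|\Delta\|^2\le2\langle w+P\varepsilon^\circ,\Delta\rangle$. Since $u-Pw=P\varepsilon^\circ-\Delta$, we obtain
$$\|u-Pw\|\le(3+2\sqrt{13})\sqrt{c_0N}\,\omega<0.2\,\omega\sqrt N .$$
Now use (S2), and let $\operatorname{sd}(F^\circ)$ tend to $\sigma_F$.

**Part (ii).** Under $H_0$, the pair $(Y,g)$ is independent of $V$, so $T$ is standard normal. Let $\beta\ne0$. By taking $C$ large we may assume that $N$ and $s$ are as large as required. Each of the following four statements then holds with probability at least $1-\delta/4$.

(a) *$S\ge\sqrt N/3$.* Condition on $Y$. By the definition of $\hat\sigma$, we can write $PY=Pr+a$ with $\|r\|_0\le s$ and $\|a\|^2\le c_0\hat\tau^2N$. The proof of (i) therefore applies with $\hat\tau g$ in place of $w$ and $\hat\tau$ in place of $\omega$.

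(b) *$\hat\tau\le\bar\tau$, where $\bar\tau\le C_\delta(\sigma_F+|\beta|)$ is a deterministic power of two.* Choose $F^\circ$ with $\operatorname{sd}(F^\circ)\le\sigma_F+|\beta|$. When $\|\varepsilon-\varepsilon^\circ\|_0\le s$, we have $\sqrt N\hat\sigma\le\|P(\varepsilon^\circ+\beta V)\|$. Apply Markov's inequality.

(c) *$\hat\tau\ge|\beta|$.* For $|B|\le s$ and given $\varepsilon$, the variable $\|(P-P_{M_B})Y\|^2/\beta^2$ is noncentral chi-square with at least $N/2$ degrees of freedom. By (S1), $\hat\sigma\ge|\beta|/2$ except with probability $e^{c_0N-N/32}$.

(d) *$|\xi_j|\le2^jx$ for all $j\ge0$.* Here $\xi_j$ is the pivot at the deterministic level $2^{-j}\bar\tau$, and $x$ depends only on $\delta$. This follows from Theorem 1(i) and a union bound.

When all four hold, $\hat\tau=2^{-j}\bar\tau$ for some $j\ge0$, and
$$|T|\ge\frac{|\beta|S}{\hat\tau}-\sqrt2\,|\xi_j|\ge2^j\Big(\frac{|\beta|\sqrt N}{3\bar\tau}-\sqrt2\,x\Big).$$
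The right side exceeds $z$ when $|\beta|>C\sigma_F/\sqrt N$ and $N\ge C$. ∎

### S.4 Proof of Lemma 2

In this section and the next, $C$ depends on $\nu$ and $A$. Take $\tau$ so large that $\tau\ge A$ and $\lambda_{l+1}\ge2\lambda_l$ for all $l$. Fix $i$ and $j$. By (C3), the event $|\varepsilon_i|\le\lambda_j$ contributes at most $C\lambda_j^{1-3\nu/4}$.

**Reduction to a Gaussian error.** Let $M=2^a\lambda_j$ with an integer $a\ge1$. On the shell $M/2<|x|\le M$, the density of $\varepsilon_i$ is at most $CM^{-\nu}$ times that of $\mathcal N(0,M^2)$. Let $\mathbb E_M$ denote expectation when $\varepsilon_i\sim\mathcal N(0,M^2)$ and all other inputs keep their laws. By independence,
$$\mathbb E\{c_i(H_j')|\varepsilon_i|\,1(M/2<|\varepsilon_i|\le M)\}\le CM^{1-\nu}\,\mathbb E_M\,c_i(H_j'). \tag{S6}$$

**The conditional law of $\varepsilon_i$.** Work under $\mathbb E_M$, and write $b_l=c_i(H_l)$ and $b_l'=c_i(H_l')$. Then $b_l'\le b_l\le b_{l+1}'\le1$. Stage $l$ uses the data only through
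$$P_{H_l}(\varepsilon+w+\lambda_lg_l)\qquad\text{and}\qquad P_{H_l'}(\varepsilon+w+\lambda_lg_l').$$
Let $\mathcal F_l$ be generated by $w$, the errors other than $\varepsilon_i$, and these projected vectors for stages $J,\dots,l+1$. Then $H_l$ and $m_{l+1}$ are $\mathcal F_l$-measurable.

Each subspace is determined by the projected vectors seen before it is used. Given the past, each projected vector is therefore a linear Gaussian observation of $\varepsilon_i$, with precision $b_l^2/\lambda_l^2$ or $b_l'^2/\lambda_l^2$. By Bayes' formula, $\varepsilon_i$ given $\mathcal F_l$ is Gaussian with precision
$$I_l=M^{-2}+\sum_{k=l+1}^J(b_k^2+b_k'^2)/\lambda_k^2 .$$
Put $I_l^+=I_l+b_l^2/\lambda_l^2$. This variable is $\mathcal F_l$-measurable, and $I_{l-1}\le2I_l^+$.

Given $\mathcal F_l$, the residual $r_{li}$ equals $b_l^2\varepsilon_i+\lambda_l(P_{H_l}g_l)_i$ plus a constant. It is thus Gaussian with variance
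$$b_l^4/I_l+\lambda_l^2b_l^2=\lambda_l^2b_l^2\,I_l^+/I_l .$$
Bounding its density by the maximum, we find for $b_l>0$ that
$$\mathbb P_M(i\notin B_l\mid\mathcal F_l)\le L_l\log(e^2/b_l^2)\,(I_l/I_l^+)^{1/2}. \tag{S7}$$

**Iteration over stages.** Let $\mathcal A_l=\{b_l'\ge1/M\}$. This event implies $i\notin B_l$ and $b_l\ge1/M$, and the latter implies $\mathcal A_{l+1}$. If $\lambda_l\le M$, then (S7) gives
$$\mathbb E_M\big(I_{l-1}^{1/2}1_{\mathcal A_l}\mid\mathcal F_l\big)\le\Lambda\,I_l^{1/2}1_{\mathcal A_{l+1}},\qquad\Lambda=6\log^{3/2}(eM). \tag{S8}$$
Let $l_M$ be the largest $l\le J$ with $\lambda_l\le M$, so that $l_M\ge j$. Since the $\lambda_l$ at least double, $I_{l_M}\le4M^{-2}$. Since $\log\lambda_l\ge(1+\nu/8)^l$, we have $l_M\le C\log\log M$, and hence $\Lambda^{l_M}\le CM^{\nu/4}$.

Apply (S8) for $l=j,\dots,l_M$, and use $b_j'\le\lambda_jI_{j-1}^{1/2}$. This yields
$$\mathbb E_M\,b_j'\le\frac1M+\frac{2\lambda_j\Lambda^{l_M}}{M}\le C\lambda_jM^{\nu/4-1}.$$
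By (S6), the shell contributes at most $C\lambda_jM^{-3\nu/4}$. Summing over $a\ge1$ proves the lemma. ∎

### S.5 Proofs of Theorem 4 and Corollary 1

We may assume that $\tau$ exceeds any given constant, since otherwise the bound is trivial.

**Pruning removes at most $N/4$ dimensions.** Let $\phi(t)=1/\log(e^2/t)$, with $\phi(0)=0$. This function is increasing and concave on $[0,1]$, and $\phi'(c_i^2)=\rho_i^{-2}$. The potential $\sum_i\phi\{c_i(H)^2\}$ lies in $[0,n/2]$ and never increases during the procedure.

Removing a unit vector $h$ changes $c_i^2$ to $c_i^2-h_i^2$. By concavity, the potential falls by at least $\sum_ih_i^2/\rho_i^2>2\kappa$. Over all stages there are thus at most $n/(4\kappa)=N/4$ removals.

**Few observations are deleted.** Put $d_j=P_{H_j}(\varepsilon+w-m_{j+1})$, so that $r_j=d_j+\lambda_jP_{H_j}g_j$. Since $\rho_i\ge2c_i$ and $L_j\ge2$, each $i\in B_j$ satisfies
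$$|(P_{H_j}g_j)_i|>L_jc_i(H_j)\qquad\text{or}\qquad|d_{ji}|>\lambda_j\rho_i(H_j).$$
As $g_j$ is independent of $H_j$, the expected number of indices of the first kind is at most $n\lambda_j^{-2}$. By Step 1, the number of the second kind is at most $2\kappa\|d_j\|^2/\lambda_j^2$.

Let $j<J$, and write $H'=H'_{j+1}$, $\lambda=\lambda_{j+1}$ and $L=L_{j+1}$. By Step 3,
$$P_{H'}(\varepsilon+w)-m_{j+1}=\Pi_{H',L\lambda}(\varepsilon+w+\lambda g'_{j+1})-\lambda P_{H'}g'_{j+1}.$$
The vector $g'_{j+1}$ is independent of $(H',\varepsilon,w)$, and $H_j\subset H'$. Apply Lemma 1 conditionally, with $x=\varepsilon$ and $a=w$, and then apply Lemma 2. This gives
$$\mathbb E\|d_j\|^2\le Cn\big(L\lambda^{2-3\nu/4}+\tau^2\big)\le Cn\big(\lambda^{2-\nu/2}+\tau^2\big)\le Cn\lambda_j^{2-\nu/8}.$$
The last step uses $\lambda=\lambda_j^{1+\nu/8}$ and $\tau^{1+\nu/8}\le\lambda_j$. Hence $\mathbb E|B_j|\le C\kappa n\lambda_j^{-\nu/8}$.

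The same bound holds for $j=J$. Indeed, $\max_i|\varepsilon_i|>\lambda_J^{1/2}$ has probability at most $Cn\lambda_J^{-\nu/2}\le C\lambda_J^{-\nu/4}$, and on this event we use $|B_J|\le n$. Off this event, $\|d_J\|^2\le2n\lambda_J+2\|w\|^2$.

Summing over $j$ and using Markov's inequality, we find that $\sum_j|B_j|\le N/4$ except with probability $C\kappa^2\tau^{-\nu/8}$. Thus
$$\mathbb P(\dim H_1'<N/2)\le C\kappa^2\tau^{-\nu/8}. \tag{S9}$$

**The final fit recovers $w$.** Condition on $\varepsilon$ and on all the vectors $w+\lambda_jg_j$ and $w+\lambda_jg_j'$. This determines $H=H_1'$. Conditionally, $w=\mu+\tilde\omega\tilde g$, where $\mu$ is fixed, $\tilde g$ is standard normal, and
$$\tilde\omega^{-2}=\omega^{-2}+2\sum_{j=1}^J\lambda_j^{-2}.$$
It follows that
$$\mathbb E\|\mu\|^2=n(\omega^2-\tilde\omega^2)\le Cn\tau^4/\lambda_1^2=Cn\tau^{2-\nu/4},$$
and that $\tilde\omega\ge0.8\,\omega$ for large $\tau$. Apply Lemma 1 with $x=\varepsilon$, $a=\mu$, $\lambda=\tilde\omega$ and $L=L_0$, and then Lemma 2 with $j=1$:
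$$\mathbb E\|u-P_Hw\|^2\le Cn\big(L_0\tau\lambda_1^{1-3\nu/4}+\tau^{2-\nu/4}+1\big)\le Cn\tau^{2-\nu/4}.$$

The second inequality in (S2) therefore fails with probability at most $C\kappa\tau^{-\nu/4}$. If $\dim H\ge N/2$, then (S1) gives $\|P_Hw\|^2\ge\tilde\omega^2N/4$ except with conditional probability $e^{-N/32}$. This implies the first inequality in (S2). Together with (S9), this proves Theorem 4. ∎

In Corollary 1, coverage follows from Theorem 1(i) and a union bound. Condition (C3) remains true when $\nu$ is decreased, so it holds with $\nu=1/b$ for some integer $b\ge2$. Given $\delta>0$, fix $a\ge2$ such that $\tau=2^a\ge|\beta|$ and $C\kappa^2\tau^{-\nu/8}\le\delta$. For large $n$ this pair $(a,b)$ is in the grid, and Theorems 1(ii) and 4 bound the diameter of its set. ∎

### S.6 Proof of Theorem 5

The proof of Theorem 1 applies to $T_0=\langle V,u\rangle/\|u\|$. Let $\|b'\|_0\le2s_X$. Compare $\hat b$ with $\hat b+tb'$ and optimize over $t$ to obtain
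$$\langle u,Zb'\rangle^2\le80\tau^2s_X\log(ep)\,\|Zb'\|^2 .$$
Optimality of $\hat\gamma$ gives $\|Z(\hat\gamma-\gamma)\|^2\le2\langle V,Z(\hat\gamma-\gamma)\rangle$. By (S1) and a union bound over supports, $\|Z(\hat\gamma-\gamma)\|^2=O_P\{s_X\log(ep)\}$. On the event $\|u\|\ge\tau\sqrt N/5$, we therefore have
$$|T-T_0|=O_P\{s_X\log(ep)/\sqrt n\}=o_P(1),$$
uniformly. This proves (i).

For (ii), add any $k$ columns of $PZ$ to the subspaces in (S5), and apply (S1) with $x=k\log(ep)+3c_0N$. With probability at least $1-2e^{-c_0N}$, the squared norm of the projection of $w$ on each of these subspaces is at most $\omega^2\{5k\log(ep)+13c_0N\}$.

Assume this and (S4), and put $\Delta=P\{Z(\hat b-\theta)+\hat r-(\varepsilon-\varepsilon^\circ)\}$. It lies in one such subspace $M$, with $k\le\|\hat b\|_0+s_Y$. By optimality,
$$\|\Delta\|^2\le\tfrac12\|\Delta\|^2+4\|P_Mw\|^2+4\|P\varepsilon^\circ\|^2+40\tau^2(s_Y-\|\hat b\|_0)\log(ep).$$
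Since $\omega^2\le2\tau^2$, the terms in $\|\hat b\|_0$ have a nonpositive sum. Hence $\|\Delta\|^2\le272c_0\omega^2N$, and $\|u-Pw\|\le0.2\,\omega\sqrt N$. So (S2) holds except with probability $C\sigma_F^2/\tau^2+o(1)$, and it implies $\|u\|\ge\tau\sqrt N/5$. Apply Theorem 1(ii) to $T_0$, with $z+1$ in place of $z$. ∎

### S.7 Proof of Theorem 6

Choose $a>0$ so that $a\int_0^\infty(1-\cos tx)x^{-1-\nu}dx=|t|^\nu$. Let $\Gamma$ be a Poisson process on $(0,\infty)$ with intensity $ax^{-1-\nu}$. Given $\Gamma$, let $Q_\Gamma$ be the law of $\sum_{x\in\Gamma}\pm x$ with independent signs. The mixture of the $Q_\Gamma$ is $F$; this is the series representation of LePage et al. (1981). Write $I(\cdot)$ for the Fisher information for location.

**The information $\mathbb E\,I(Q_\Gamma)$ is finite.** Convolution does not increase Fisher information, so we may discard the points above one. The remaining sum has conditional characteristic function $\varphi(t)=\prod_{x\in\Gamma,\,x\le1}\cos tx$, and
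$$\mathbb E\,\varphi(t')\varphi(t)=e^{-\psi(t',t)},\qquad\psi(t',t)=a\int_0^1(1-\cos t'x\,\cos tx)\,x^{-1-\nu}dx .$$
The first derivatives of $\psi$ are $O(|t'|+|t|)$, and its higher derivatives are bounded. Also $\psi(t,t)\ge c_\nu|t|^\nu$ for $|t|\ge1$. The truncated sum has all moments, so we may differentiate twice in each variable under the expectation. This gives
$$\mathbb E\{\varphi(t)^2+\varphi''(t)^2\}\le C_\nu(1+t^4)\,e^{-c_\nu|t|^\nu}.$$

By Fourier inversion, the sum almost surely has a conditional density $f$. Moreover, $h(x)=(1+x^2)f(x)$ is twice continuously differentiable, with
$$\mathbb E\|h''\|_\infty\le\mathbb E\int t^2|\varphi(t)-\varphi''(t)|\,dt<\infty .$$
Since $h\ge0$, Taylor's formula gives $h'^2\le2h\|h''\|_\infty$. Hence $f'^2/f\le4\|h''\|_\infty/(1+x^2)+2f$, and integration proves the claim. By convexity of Fisher information, $I(F)<\infty$ as well.

**Small $\kappa$.** We use three standard facts about the squared Hellinger distance $\int(\sqrt{f_1}-\sqrt{f_2})^2$. It dominates $d_{\rm TV}^2$, it is subadditive over products, and for a shift by $t$ it is at most $t^2I/4$.

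If $\kappa<4$, take any design of the required form and rank. For fixed $\theta$, the laws of $(X,Y)$ at $0$ and at $\beta$ satisfy $d_{\rm TV}^2\le n\beta^2I(F)/4\le N\beta^2I(F)$, which suffices.

**The design for $\kappa\ge4$.** Let $m=2^d$ be the largest power of two with $2\le m\le n$ and $m/d\le\kappa/2$. By maximality, $m>n/2$ or $m>\kappa(d+1)/4$. Since $\kappa\log(e\kappa)\le n$, either case gives
$$m\ge c\,\kappa\log(e\kappa). \tag{S10}$$

Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ observations, and index each block by $\{\pm1\}^d$. The $d$ coordinate functions on each block give $d\lfloor n/m\rfloor\ge N$ orthogonal contrasts. Let $\mathcal R$ be the span of $N$ of them. As columns of $Z$, take all other products of coordinate functions on each block, including the empty product, and the indicators of the unused observations.

**Reduction to the contrasts.** Give $Z\theta$ the prior $\mathcal N\{0,R^2(I_n-P)\}$. As $R\to\infty$, under either hypothesis, the law of $(X,PY,(I_n-P)Y)$ approaches in total variation the product of the law of $(X,PY)$ and this prior. It therefore suffices to bound the distance between the two laws of $X$ and the $N$ contrasts of $Y$.

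In one block, the $d$ contrasts of the errors form the vector $\sum_\zeta\varepsilon_\zeta\zeta$, with $\zeta\in\{\pm1\}^d$. After division by $m^{1/\nu}$, its characteristic function is
$$\exp\Big(-\frac1m\sum_\zeta|\langle t,\zeta\rangle|^\nu\Big)=\exp\Big\{-a\int_0^\infty\Big(1-\prod_{l=1}^d\cos t_lx\Big)x^{-1-\nu}dx\Big\}=\mathbb E\prod_{l=1}^d\prod_{x\in\Gamma}\cos t_lx .$$
So the scaled contrasts have the law of $d$ conditionally independent draws from $Q_\Gamma$, with an independent $\Gamma$ for each block.

Reveal these Poisson processes, which can only increase the distance. The $N$ contrasts are then conditionally independent. Under the alternative, each is shifted by $\beta$ times the corresponding contrast of $V$, which has variance $m$. Hence
$$d_{\rm TV}^2\le\tfrac14N\beta^2m^{1-2/\nu}\,\mathbb E\,I(Q_\Gamma)\le C_\nu\,\beta^2/r_\nu(n,N)^2,$$
by (S10). ∎

### S.8 Proof of Corollary 2

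A fixed multiple of the stable variable in Theorem 6 satisfies the tail condition. This gives the lower bound.

Put $\ell=\kappa\log(e\kappa)$. We have $s\ge1$, and maximality of $s$ gives $n/s\le C\ell$. The tail condition implies
$$\mathbb E\{\varepsilon_1^2\,1(|\varepsilon_1|\le q)\}\le C_\nu q^{2-\nu}.$$
Moving the mass beyond $q=(2n/s)^{1/\nu}$ to zero shows that $\sigma_F\le C_\nu\ell^{1/\nu-1/2}$. Theorem 2(ii) now gives the upper bound.

For $\nu>1$ we also have $\mathbb E\{|\varepsilon_1|1(|\varepsilon_1|>q)\}\le C_\nu q^{1-\nu}$. In Theorem 3, take $q=\ell^{1/\nu}$, $L^2=2\log(C\kappa/\delta)$ and $\tau=C_{\nu,\delta}\,\ell^{1/\nu-1/2}$. Then $\mathbb P(\mathcal G^c)\le\delta/2$, and Theorem 1(ii) applies. ∎
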